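# Exact Thresholds for Adaptive Group Testing with General Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study group testing in which each outcome is a noisy function of the number of defectives in the pool, and ask whether the converse bound for non-adaptive designs survives adaptivity. For an assay whose response varies over counts between $h$ and $h+w$, the answer changes at $w\asymp\sqrt h$, and we find the optimal number of tests, with its leading constant, on both sides. Above this scale, adaptivity gains nothing. Below it, four stages attain the Shannon capacity of the assay. We also show that tests reporting "none, one, or many" attain the counting bound adaptively, but not in any bounded number of stages.

## I. Introduction

In group testing, a small set of defective items is to be found by testing pools of items. A classical test reports whether its pool contains a defective. Many assays respond instead to the number of defectives, because of dilution, detection limits, or quantized readings.

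Let $S$ be a uniformly random $k$-subset of $\{1,\dots,p\}$, where $k\to\infty$ and $k=o(p)$. A pool is a set $A$ of items, and its *count* is $V=|S\cap A|$. Testing it returns a symbol $Y$ from a fixed finite alphabet $\mathcal Y$, with fresh noise in each test:
$$\mathbb P[Y=y\mid V=v]=W(y|v).\tag{1}$$
An $r$-stage algorithm performs $r$ batches of tests, using at most $n$ tests in total. The size and contents of each batch may depend on earlier outcomes. Its output $\hat S$ achieves *approximate recovery* if $\mathbb E|\hat S\triangle S|=o(k)$, and *exact recovery* if $\mathbb P[\hat S\ne S]\to0$.

Write $\Lambda=k\log\frac pk$ and
$$I^*=\max_{\nu\in[0,k]}I(V;Y)\ \text{ for }V\sim\mathrm{Binomial}(k,\nu/k),\qquad C=\sup_{P_V}I(V;Y).\tag{2}$$
Exact recovery with any non-adaptive design requires $(1-o(1))\Lambda/I^*$ tests [1], [2]. For adaptive algorithms, the chain rule gives only $(1-o(1))\Lambda/C$. These bounds agree when the outcome depends only on whether $V>0$, but in general they are far apart. Scarlett and Cevher [1] asked how far their bounds extend to adaptive testing. The closest existing results are as follows:

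- When the outcome depends only on whether $V>0$, adaptive testing is well studied [3]–[5]. For noiseless tests and symmetric noise, a bounded number of stages attains $\Lambda/C$ for approximate recovery.
- Aldridge [6] stated that the Bernoulli bound holds adaptively for every model (1), and raised the question of multi-stage testing. The last step of his argument treats the inputs to each test as i.i.d., which need not hold for an adaptive algorithm.
- Semi-quantitative, monotone, and threshold tests are studied in [7]–[9], for non-adaptive designs.
- Adaptive testing is related to multiple-access channels with feedback [10]. For $k=2$ and $Y=V$, the counting bound is known to be unattainable (see [11]). For many-user Gaussian channels, the feedback gain is determined in [12].

### A. Contributions

Theorem 1 determines the adaptive threshold for assays with a large detection limit $h$ and response width $w$. If $w\gg\sqrt h$, the threshold is $\Lambda/I^*$, so the non-adaptive converse remains exact. If $w\ll\sqrt h$, it is $\Lambda/C$, which can be smaller by an arbitrarily large factor. Attaining $C$ requires shaping the law of the count at will, without knowing the defectives. Our main tool, Lemma 1, does this by using ordinary pools to simulate pools in which items carry large integer weights.

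Theorem 2 shows that, for a fixed saturating channel, a bounded number of stages attains $C$ only if independent inputs do. For ternary tests, we deduce that $(1+o(1))k\log_3\frac pk$ adaptive tests suffice, and that coming within a factor $1+\epsilon$ of this takes $\Theta(\log\frac1\epsilon)$ stages. For classical noiseless tests with $k=\Theta(p^\theta)$, two stages attain the counting bound [4], [5].

We use several known ideas: the genie argument of [1], [13], isolating defectives before identifying them [14], Cover–Leung coding [10], and Dueck's wringing method [15]. The identity (6) below is a weighted form of a classical eigenvalue property of nets [16].

### B. Notation

Logarithms are natural, $H_2$ is the binary entropy, and $d_{\rm TV}$ is the total variation distance. The *load* of a fixed set $A$ is its expected count $k|A|/p$. We ignore rounding errors in loads, which are $o(1)$. Hypergeometric variables obey the usual binomial moment and tail bounds [17].

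We say that *the threshold is* $n_0$ if approximate recovery is possible with $(1+o(1))n_0$ tests and requires $(1-o(1))n_0$. In achievability proofs, it suffices by diagonalization to reach each fixed small error fraction and overhead. In converses we may take the algorithm to be deterministic, and approximate recovery gives
$$H(S|\hat S)\le pH_2\big(\mathbb E|\hat S\triangle S|/p\big)=o(\Lambda).\tag{3}$$

## II. A Square-Root Law for Adaptivity

A *response curve* is a non-constant map $F$ from $\mathbb R$ to distributions on $\mathcal Y$ that is constant on $(-\infty,0)$ and on $[1,\infty)$. We require it to be right-continuous with left limits and to have finitely many jumps. It need not be monotone. We fix $F$ and consider
$$W(\cdot|v)=F\Big(\frac{v-h}{w}\Big),\qquad h\le k/2,\quad w\to\infty,\quad w=o(h),\tag{4}$$
with $h$ and $w$ integers.

Let $C_F$ be the Shannon capacity of the channel $a\mapsto F(a)$. Let $C_{\rm jump}$ be the largest capacity of a two-input channel $\{F(a-),F(a)\}$. We call $F$ *smooth* if it is continuous, has positive entries, and is $C^1$ on $[0,1]$. In that case we set $\Phi_F=\max_{a\in[0,1]}\sum_yF_y'(a)^2/F_y(a)$.

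**Theorem 1.** *Consider the model (4).*

*(i) If $w=o(\sqrt h)$, the adaptive threshold is $\Lambda/C_F$, and four stages attain it. If also $F(-1)\ne F(1)$ and $k=O(p^\theta)$ for some $\theta<1$, the same holds for exact recovery.*

*(ii) If $w=\omega(\sqrt h)$, and $F$ has a jump or is smooth, the adaptive threshold is $\Lambda/I^*$, and a non-adaptive Bernoulli design attains it. Moreover,*
$$I^*\sim\begin{cases}C_{\rm jump}&\text{if $F$ has a jump},\\[2pt] \dfrac{h(1-h/k)}{2w^2}\,\Phi_F&\text{if $F$ is smooth.}\end{cases}\tag{5}$$

**Remark 1.** Take a noiseless quantizer with $Q$ output values. The adaptive threshold is $k\log_Q\frac pk$ in case (i), and $k\log_2\frac pk$ in case (ii). Non-adaptive designs need $(1-o(1))k\log_2\frac pk$ tests in both cases. Indeed, in case (i) the hypergeometric count of any fixed pool lies in $[h,h+w]$ with probability $o(1)$.

**Remark 2.** In general, part (i) cannot be obtained by isolating the defectives and encoding them independently. At scale $w$, independent encoders produce only Gaussian counts, possibly degenerate, whereas $C_F$ is a supremum over all input laws.

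### A. Simulating Weighted Pools

The *level* of a pool is $\mathrm{lev}(A)=(|S\cap A|-h)/w$. Fix $\delta\in(0,1)$, put $b=\lfloor\delta p/k\rfloor$, and form $N=\lfloor p/b\rfloor\sim k/\delta$ disjoint *cells* $B_t$ of size $b$. Identify each cell with $\{1,\dots,b\}$. Given weights $s:\{1,\dots,b\}\to\{0,\dots,3w\}$, write $\sigma_t=\sum_{i\in S\cap B_t}s(i)$.

**Lemma 1.** *Let $w=o(\sqrt h)$ and $\eta>0$. For large $p$ and every $s$, a two-stage procedure with at most $\eta N$ tests produces a pool $\tilde A_t$ for each cell such that*
$$\mathbb E\,\#\Big\{t:\ \big|\mathrm{lev}(\tilde A_t)-(2-\sigma_t/w)\big|>\eta\Big\}\le\eta N.$$

Thus the position of one defective within its cell can steer the count across the whole range of the assay. The proof uses the following measurement lemma, proved in the Appendix. A *$\gamma$-ladder* is a sequence of pools whose levels rise from at most $-1$ to at least $2$, with increments in $[0,\gamma]$.

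**Lemma 2.** *There is an $a_0\in[0,1]$ such that every $\zeta\in(0,1)$ admits a $\gamma\in(0,\zeta)$ with the following property. Given a $\gamma$-ladder of $J$ pools, $O_\zeta(J\log J)$ non-adaptive tests select a pool with level within $\zeta$ of $a_0$, with probability at least $1-J^{-3}$.*

*Proof of Lemma 1.* Choose $\zeta$ small in terms of $\eta$, take $\gamma$ from Lemma 2, and then choose a large integer $K$. Put $M=K^{2/3}$, and let $q\in[Kw,2Kw]$ be prime.

Group the cells into *planes* of $q^2$ cells, each indexed by $\mathbb F_q^2$. Since $q^2=o(N)$, only $o(N)$ cells remain, and we ignore them. Divide the planes into four nearly equal classes, which are handled separately and in parallel. For a given class, the items outside it form the *reserve*, whose load is at least $(3/4-o(1))k$.

*Step 1 (Cancellation).* For $d=1,\dots,3w$, let $B_t^d=\{i\in B_t:s(i)\ge d\}$, and let $\mathcal L_d(t)$ be the line of slope $d$ through $t$. Define
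$$A_t=\bigcup_{d=1}^{3w}\ \bigcup_{t'\in\mathcal L_d(t)\setminus\{t\}}B_{t'}^d .$$
This union is disjoint, because distinct lines through $t$ meet only at $t$. Adding and subtracting the terms with $t'=t$ gives
$$|S\cap A_t|=\sum_{d=1}^{3w}z_d(t)-\sigma_t,\qquad z_d(t)=\sum_{t'\in\mathcal L_d(t)}|S\cap B^d_{t'}|.\tag{6}$$
As a function of $t$, the first term belongs to the space $\mathcal U$ spanned by the indicators of lines with these slopes. This space contains the constants, is translation invariant, and has dimension at most $3wq\le3q^2/K$. Its small dimension will let us learn that term cheaply.

All the sets $A_t$ have the same load $\mu\le6Kw^2=o(h)$.

*Step 2 (Padding).* Order the reserve. Consider its prefixes with loads from $h-h^{0.6}$ to $h+h^{0.6}$, in steps of $\lceil h^{-1/4}p/k\rceil$ items. There are $O(h^{0.85})$ steps, and each contains four or more defectives with probability $O(1/h)$. Applying Chebyshev's inequality at the two ends, we see that the prefixes form a $\gamma$-ladder with probability $1-o(1)$.

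The first stage applies Lemma 2 to this ladder, using $o(k)$ tests. With probability $1-o(1)$, it selects a prefix $P^+$ with level in $[-1,2]$. Let $P^-$ be the fixed prefix of load $\mu+Mw$, and put $P=P^+\setminus P^-$.

From the other end of the reserve, take nested sets $Z_j$ of load $j\gamma w/2$, for $0\le j\le\lceil4M/\gamma\rceil$. They are disjoint from $P$. Let $\mathcal E$ be the event that $\mathrm{lev}(P^+)\in[-1,2]$ and
$$\big||S\cap Z_j|/w-j\gamma/2\big|\le\gamma/4\quad\text{for all }j.$$
Since $w\to\infty$, we have $\mathbb P[\mathcal E]\to1$.

*Step 3 (Learning the Interference).* Fix a plane, and let $y(t)=\mathrm{lev}(A_t\cup P)$. By (6), there is a $u\in\mathcal U$ such that
$$y(t)=u(t)-\sigma_t/w=\mathrm{lev}(P^+)-M+\xi_t,\tag{7}$$
where $\xi_t=M+(|S\cap A_t|-|S\cap P^-|)/w$. Bernstein's inequality gives, for $x\ge1$ and an absolute constant $c>0$,
$$\mathbb P[|\xi_t|>x]\le4\exp(-c\min\{x^2/K,\,x\}).\tag{8}$$

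If $\mathcal E$ holds and $|\xi_t|\le M/2$, the pools $A_t\cup P\cup Z_j$ form a $\gamma$-ladder. To *probe* $t$, apply Lemma 2 to these pools, and set $\hat y(t)=a_0-j\gamma/2$ for the selected $j$. We always have $|\hat y(t)|\le3M$, and a successful probe has error at most $2\zeta$.

On $\mathcal E$, failures of Lemma 2 contribute $O(1/M)$ to the mean squared error. The contribution of $|\xi_t|>M/2$ vanishes as $K\to\infty$ by (8), since $M^2/K=K^{1/3}$. Hence $e=\hat y-y$ satisfies
$$\mathbb E\big[\|e\|^2\mathbf 1_{\mathcal E}\big]\le5\zeta^2,\qquad\text{where }\|f\|^2=q^{-2}\sum_tf(t)^2.\tag{9}$$

We regard $\hat y$ as defined at every $t$, but the second stage performs only the probes at $O_\zeta(wq\log M)$ independent uniform points. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. We show in the Appendix that these values yield a function $\hat f$ satisfying, in expectation over the sampled points,
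$$\mathbb E\|\hat f-\Pi\hat y\|^2\le2\zeta^2\|\hat y-\Pi\hat y\|^2+\zeta^2.\tag{10}$$

The mean $\bar\sigma=\mathbb E\sigma_t$ is known and does not depend on $t$. Put $\hat u=\hat f+\bar\sigma/w$ and $\tilde\sigma=(\sigma-\bar\sigma)/w$. By (7),
$$\hat u-u=(\hat f-\Pi\hat y)+\Pi e-\Pi\tilde\sigma,\qquad\hat y-\Pi\hat y=(\mathrm{Id}-\Pi)(e-\tilde\sigma).$$
The covariance matrix of the indicator vector of $S$ is at most $(k/p)\,\mathrm{Id}$, so that of $\tilde\sigma$ is at most $9\,\mathrm{Id}$. Thus $\mathbb E\|\tilde\sigma\|^2\le9$ and $\mathbb E\|\Pi\tilde\sigma\|^2\le27/K$. With (9) and (10), this gives, for large $K$,
$$\mathbb E\big[\|\hat u-u\|^2\mathbf 1_{\mathcal E}\big]=O(\zeta^2),\tag{11}$$
with an absolute implied constant.

*Step 4 (Forming the Pools).* Let $\tilde A_t=A_t\cup P\cup Z_j$, where $j$ minimizes $|\hat u(t)+j\gamma/2-2|$.

Suppose that $\mathcal E$ holds, $|\xi_t|\le M/2$, and $\sigma_t/w\le M/2$. By (8) and Markov's inequality, this fails with probability $O(1/M)+o(1)$. By (7), we then have $2-u(t)\in[0,2M]$, and so
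$$\big|\mathrm{lev}(\tilde A_t)-(2-\sigma_t/w)\big|\le2|\hat u(t)-u(t)|+\gamma/2.$$
By (11), the expected fraction of inaccurate pools is $O(\zeta^2/\eta^2+1/M)+o(1)$, which is at most $\eta$.

The second stage uses
$$O_\zeta(wqM\log^2M)=q^2\cdot O_\zeta(K^{-1/3}\log^2K)$$
tests per plane. For large $K$, the two stages therefore use at most $\eta N$ tests. All the estimates are uniform in $s$. ∎

### B. Proof of Theorem 1(i)

Each test conveys at most $C_F$ nats about $S$, so the converse follows from (3). We prove approximate recovery here, and exact recovery in the Appendix.

*Step 1 (A Robust Code).* Fix a small $\epsilon>0$. Choose an input law on a finite set $\mathcal A\subset[-1,2]$ of continuity points of $F$, with mutual information above $C_F-\epsilon$. Choose $\beta>0$ so that every joint law within total variation $3\beta$ of the resulting input–output law also has mutual information above $C_F-\epsilon$.

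Draw $b$ i.i.d. codewords $x(i)\in\mathcal A^L$ from this input law, where $L=\lceil\log b/(C_F-2\epsilon)\rceil$. Decode to the unique codeword whose joint type with the received word is within $2\beta$ of the input–output law. Altering $\beta L$ received symbols moves each joint type by at most $\beta$. By the method of types, with probability $1-o(1)$ the decoder is correct under *every* such alteration of the channel output.

*Step 2 (The Algorithm).* Choose a continuity point $a_1\in[-1,2]$ with $F(a_1)\ne F(2)$. The first two stages run Lemma 1 in parallel for the weights
$$s_0(i)=\lfloor(2-a_1)w\rfloor,\qquad s_l(i)=\lfloor(2-x_l(i))w\rfloor\quad(1\le l\le L),$$
producing pools $\tilde A_t^{(l)}$.

An accurate pool $\tilde A^{(0)}_t$ has level within $2\eta$ of $2$ if the cell is empty, and of $a_1$ if the cell is a *singleton*, meaning that it holds exactly one defective. For small $\eta$, a constant number $T$ of repetitions distinguishes these cases with error at most $\eta$. The third stage does this for all cells and keeps those declared occupied, discarding any excess over $k$.

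The fourth stage tests $\tilde A_t^{(1)},\dots,\tilde A_t^{(L)}$ for each kept cell, and outputs the item at the decoded position.

*Step 3 (Analysis).* In expectation, at most $(\delta+o(1))k$ defectives lie outside singleton cells, and at most $2\eta N$ empty or singleton cells are misclassified. The discarded excess is at most the number of misclassified empty cells.

Let $\rho$ be the supremum of $d_{\rm TV}(F(a),F(a'))$ over $a\in\mathcal A$ and $|a-a'|\le2\eta$. Then $\rho\to0$ as $\eta\to0$. Imagine performing the fourth stage for every singleton cell. If its defective has position $i$, couple its $l$-th outcome maximally with an ideal outcome of law $F(x_l(i))$, independently across tests. The expected total number of disagreements is at most $L(\eta N+\rho k)$.

By Markov's inequality and Step 1, at most $(\eta N+\rho k)/\beta+o(k)$ singleton cells are decoded wrongly in expectation. Since $|\hat S|\le k$, we have $|\hat S\triangle S|\le2|S\setminus\hat S|$. The error fraction is thus arbitrarily small if we take $\delta$ small and then $\eta$ small.

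The number of tests is at most
$$(L+1)\eta N+TN+kL=\big(1+\eta/\delta+o(1)\big)\frac{\Lambda}{C_F-2\epsilon}.\qquad∎$$

### C. Proof of Theorem 1(ii)

Let $\bar I$ denote the right-hand side of (5).

*Step 1 (An Adaptive Genie Bound).* Fix $\beta\in(0,1)$ and put $\ell=\lceil\beta k\rceil$. Let $S_{\rm eq}$ be a uniform $(k-\ell)$-subset of $S$, unknown to the algorithm, and let $V_{\rm eq}$ count its members in a pool. Writing $\mathbf Y$ for the outcomes, (3) gives $I(S;\mathbf Y|S_{\rm eq})\ge(\beta-o(1))\Lambda$.

The chain rule bounds this information by $\sum_i\big[H(Y^{(i)}|V_{\rm eq}^{(i)})-H(Y^{(i)}|V^{(i)})\big]$. Adaptivity affects the law of $V^{(i)}$. However, given $S$ and all outcomes, $S_{\rm eq}$ is still uniform, so $V_{\rm eq}^{(i)}$ given $V^{(i)}$ is still hypergeometric. Hence
$$n\ge\frac{(\beta-o(1))\Lambda}{\Gamma},\qquad\Gamma=\max_{P_V}I(V;Y|V_{\rm eq}).\tag{12}$$
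Given $V=v$, the estimate $\hat V=kV_{\rm eq}/(k-\ell)$ has mean $v$ and variance $(1+o(1))\frac{\beta}{1-\beta}v(1-v/k)$.

*Step 2 (Curves with a Jump).* Clip all levels to $[-1,2]$, which does not affect $F$, and fix $\epsilon>0$. By Chebyshev's inequality, the clipped levels of $V$ and $\hat V$ differ by more than $\epsilon$ with probability $O(h/w^2)$ when $v\le2h$, and $O(1/h)$ when $v>2h$.

Thus, up to $o(1)$, $\Gamma$ is at most the largest capacity of $F$ restricted to an interval of length $2\epsilon$. This tends to $C_{\rm jump}$ as $\epsilon\to0$. Letting $\beta\to1$ in (12) gives $n\ge(1-o(1))\Lambda/\bar I$.

*Step 3 (Smooth Curves).* We have
$$\Gamma\le\max_v\mathbb E\Big[D\big(W(\cdot|v)\,\big\|\,F((\hat V-h)/w)\big)\,\Big|\,V=v\Big].$$
Taylor expansion gives $D(F(a)\|F(a'))\le(\Phi_F/2+\psi(|a-a'|))(a-a')^2$, where $\psi$ is bounded and $\psi(0+)=0$.

If $|v-h|\le\epsilon h$, then $\mathbb E(\hat V-v)^4=O(h^2)$, so the term involving $\psi$ contributes $o(h/w^2)$. The expected divergence is then at most $(1+O(\epsilon))\frac\beta{1-\beta}\bar I$.

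For other $v$, the divergence is bounded, and vanishes unless $|\hat V-v|\ge|v-h|/2$. This has probability $O_{\epsilon,\beta}(1/h)=o(h/w^2)$. Letting $\epsilon\to0$ and then $\beta\to0$ in (12) again gives $n\ge(1-o(1))\Lambda/\bar I$.

*Step 4 (Tightness).* If $F$ jumps at $a$, take $\nu=h+aw+x\sqrt{h(1-h/k)}$. The binomial level concentrates at $a$, and by the central limit theorem, varying $x$ gives any desired split between the two sides of the jump. If $F$ is smooth, take $\nu=h+aw$ with $a\in(0,1)$ nearly attaining $\Phi_F$, and expand to second order. In both cases, $I^*\ge(1-o(1))\bar I$.

The Appendix shows that a Bernoulli design achieves approximate recovery with $(1+o(1))\Lambda/I^*$ tests. Together with Steps 2 and 3, this proves (5) and the stated threshold. ∎

## III. Unboundedly Many Stages Can Be Necessary

We now fix a channel $W$ with inputs $\{0,1,2,\dots\}$ and Shannon capacity $C$. Let $C_r$ be the supremum of those $R$ for which $r$ stages achieve approximate recovery with $(1+o(1))\Lambda/R$ tests. Let $C_{\rm ind}$ be the supremum of $I(V;Y)$ when $V$ is a finite sum of independent bits with arbitrary biases.

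**Theorem 2.** *Suppose that $W(\cdot|v)$ converges as $v\to\infty$, and that $C_{\rm ind}<C$.*

*(i) There is a $c>0$ such that $C_r\le C-c^r$ for every $r\ge1$.*

*(ii) Let $X_1,\dots,X_m$ be bits that are conditionally independent given a finite-valued $U$. Suppose that $X_1$ and $X_2$ have the same conditional law, and that $X_3,\dots,X_m$ are independent of $U$. If $V=\sum_iX_i$ satisfies*
$$I(V;Y)=C,\qquad I(X_1;Y|X_2,\dots,X_m,U)>I(X_1,U;Y),\tag{13}$$
*then $C_r\ge C-O(g^{-r})$ for some $g>1$. In particular, the adaptive threshold is $\Lambda/C$.*

**Corollary 1.** *For $Y=\min\{V,2\}$, adaptive exact recovery is possible with $(1+o(1))k\log_3\frac pk$ tests, and this is optimal. As $\epsilon\to0$, the least number of stages that achieves it with $(1+\epsilon)k\log_3\frac pk$ tests is $\Theta(\log\frac1\epsilon)$.*

*Proof of Theorem 2(i).* Generate $S$ by randomly partitioning the items into $k$ nearly equal bins and choosing one uniform item from each. By symmetry, $S$ is uniform. We may therefore fix a partition for which the expected error is $o(k)$. Let $\pi$ be the resulting product law. By (3), $I(S;\mathbf Y)\ge(1-o(1))\Lambda$ under $\pi$. Put $\Delta=C-C_{\rm ind}$.

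*Step 1 (One Stage with Side Information).* We claim that there is a $\kappa>0$ with the following property. If $S$ has a law $\pi'$ with $D(\pi'\|\pi)\le\kappa n'$, then any $n'$ fixed pools satisfy
$$I(S;Y^{(1)},\dots,Y^{(n')})\le n'(C-\Delta/2).\tag{14}$$

Color the bins independently and uniformly with $m_0$ colors. Let $G$ be the coloring, and $S_j$ the set of defectives of color $j$. Let $X^{(i)}_j$ indicate that pool $i$ meets $S_j$, and put $\Sigma^{(i)}=\sum_jX^{(i)}_j$. For every $v_0$, we have $\min\{V^{(i)},v_0\}=\min\{\Sigma^{(i)},v_0\}$ except with probability at most $v_0^2/m_0$. Since $W(\cdot|v)$ converges,
$$\mathbb E\,d_{\rm TV}\big(W(\cdot|V^{(i)}),W(\cdot|\Sigma^{(i)})\big)\to0\quad\text{as }m_0\to\infty,\tag{15}$$
uniformly in the pool and in $\pi'$.

For a vector $X$, write $\mathrm{TC}(X|Z)=\sum_jH(X_j|Z)-H(X|Z)$. This is the least conditional divergence from a product law. Hence $\mathrm{TC}((S_j)_j|G)\le\kappa n'$. If $Z$ includes $G$, then $X_j^{(i)}$ is a function of $(S_j,Z)$, and the chain rule gives
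$$\mathrm{TC}((S_j)_j|Z)\ge\mathrm{TC}(X^{(i)}|Z)+\mathrm{TC}((S_j)_j|Z,X^{(i)}).$$
Start from $Z=G$, and append $X^{(i)}$ to $Z$ whenever $\mathrm{TC}(X^{(i)}|Z)>\sqrt\kappa$. This stops after at most $\sqrt\kappa\,n'$ steps. For the final $Z$, the left-hand side of (14) is at most
$$\sqrt\kappa\,n'm_0\log2+\sum_i\big[H(Y^{(i)}|Z)-\mathbb EH(W(\cdot|V^{(i)}))\big].$$
By Pinsker's inequality, the law of $\Sigma^{(i)}$ given $Z$ is on average within $\kappa^{1/4}$ of that of a sum of independent bits. By (15) and the uniform continuity of entropy, each summand is at most $C_{\rm ind}+\Delta/4$ when $m_0$ is large and $\kappa$ is small. Decreasing $\kappa$ further gives (14).

*Step 2 (Finding a Slow Stage).* Pad the algorithm so that it uses exactly $n$ tests. Let $\mathbf Y_j$ be the outcomes of the first $j$ stages, and $N_j$ their number. By Bayes' rule, the posterior given $\mathbf Y_j=\mathbf y$ has divergence at most $-\log\mathbb P[\mathbf Y_j=\mathbf y]$ from $\pi$. The possible values of $\mathbf Y_j$ are prefix-free. By Kraft's inequality, this divergence is thus at most $N_j\log|\mathcal Y|+\sqrt n$, except with probability $e^{-\sqrt n}$.

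Fix $\alpha\in(0,\frac12]$ with $4\alpha\log|\mathcal Y|\le\kappa$. Consider the first stage $j$ with $N_j\ge\alpha^{r-j}n$. It exists, and is identified before its outcomes are seen. Its size $n'$ satisfies $n'\ge\alpha^{r-1}n/2$ and $N_{j-1}\le2\alpha n'$. Hence (14) applies to this stage with probability $1-o(1)$.

Every other test conveys at most $C$ nats, so
$$I(S;\mathbf Y)\le n\big(C-\Delta\alpha^{r-1}/4+o(1)\big).\qquad∎$$

*Proof of Theorem 2(ii).*

*Step 1 (Isolation).* Form cells as in Section II-A. Test each cell together with a fresh random set containing every other item with probability $\nu/k$. For empty and singleton cells, the limiting outcome laws are $\mathbb EW(\cdot|V_\nu)$ and $\mathbb EW(\cdot|V_\nu+1)$ respectively, where $V_\nu\sim\mathrm{Poisson}(\nu)$. Since $W$ is non-constant, comparing power series shows that these differ for some $\nu$.

One stage of $O_\delta(k)=o(\Lambda)$ tests therefore classifies each such cell with error at most $\delta^2$. Keep at most $k$ cells declared occupied, and divide them into groups of $m$. In expectation, all but $O(m\delta k)$ defectives lie in groups consisting of singletons.

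Such a group is a multiple-access channel with feedback. The message of user $i$ is the position of the defective in cell $i$. Each pool contains those positions of that cell for which the user's encoder, given the past outcomes, would send a one.

*Step 2 (Blocks of Growing Length).* Define
$$R_0=I(U;Y),\qquad R_1=I(X_1;Y|U),\qquad R_2=I(X_2;Y|X_1,X_3,\dots,X_m,U),$$
and $R_i=I(X_i;Y|X_1,X_3,\dots,X_{i-1},U)$ for $i\ge3$. The chain rule gives $\sum_{i\ge0}R_i=C$, and $R_0\ge C-C_{\rm ind}>0$. By (13) and symmetry, $g=(R_2-R_1)/R_0$ exceeds one.

Use $r-1$ blocks, one per stage, of lengths $n_j=g^{j-1}n_1$. All message sizes below are in nats, and are reduced by an arbitrarily small common factor. In block $j$:

- each user $i\ge2$ sends a new message of size $n_jR_i$;
- user 1 sends a pair $(M_j',M_j'')$ of sizes $n_jR_1$ and $n_j(R_2-R_1)=n_{j+1}R_0$, with $M_j''$ omitted in the last block.

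In each block, draw i.i.d. $U$-codewords indexed by $M''_{j-1}$, with a single one in the first block. Draw the codebooks of users 1 and 2 conditionally on each $U$-codeword, and those of the other users independently.

After block $j$, user 2 knows the $U$-codeword and its own input. It decodes users $3,\dots,m$ and then user 1. By symmetry, the relevant mutual informations are $R_3,\dots,R_m$ and $R_2$. It therefore learns $M''_j$ in time for the next block.

At the end, the tester decodes each $U$-codeword at rate $R_0$, which reveals every $M''_j$. In each block, it then decodes $M'_j$, users $3,\dots,m$, and user 2. Each of these steps is single-user typicality decoding below the relevant mutual information, and so succeeds with probability $1-o(1)$ [18, Ch. 3]. Averaged over codebooks, this holds for every tuple of messages.

The total message size is $C\sum_jn_j-R_0n_1$, so the sum rate is at least $C-R_0g^{-(r-2)}$. To equalize the users' rates, run $m$ copies in parallel with their roles shifted cyclically. Finally, choose $n_1$ so that each user conveys $\log b$ nats. ∎

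*Proof of Corollary 1.* Let $V$ be a sum of independent bits with means $\pi_i<1$, and write $P_v=\mathbb P[V=v]$. Then
$$P_1=P_0\sum_i\frac{\pi_i}{1-\pi_i}\ge P_0\log\frac1{P_0}.$$
Since $\log3>1$, this excludes a neighborhood of $P_0=P_1=1/3$. Hence $C_{\rm ind}<\log3=C$.

For (13), take $m=5$, and let $U$ be binary with $\mathbb P[U=0]=\tau=8575/10368$. Let $X_1=X_2=1$ when $U=1$, and let both be $\mathrm{Bernoulli}(1/5)$ when $U=0$. Let $X_3,X_4,X_5$ be $\mathrm{Bernoulli}(1/7)$. Given $U=0$, the outcomes $0$ and $1$ each have probability $3456/8575$, so $Y$ is uniform. Moreover,
$$I(X_1;Y|X_2,\dots,X_5,U)=\tau\cdot\tfrac{1512}{1715}H_2(\tfrac15)>0.364,$$
$$I(X_1,U;Y)=\log3-\tau\Big[\tfrac45H\big(\tfrac{864}{1715},\tfrac{648}{1715},\tfrac{203}{1715}\big)+\tfrac15H_2\big(\tfrac{864}{1715}\big)\Big]<0.346.$$
Both parts of Theorem 2 therefore apply.

For exact recovery, first test the at most $k$ members of $\hat S$ individually. For any fixed $\delta>0$, at most $\delta k$ defectives remain with probability $1-o(1)$. The two-stage algorithm of [19] finds up to $d$ defectives with $O(d\log\frac pd)$ classical tests, which here is $O(\delta\Lambda)$. This adds three stages. ∎

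## IV. Conclusion

For response curves with a large detection limit, the non-adaptive converse remains exact under adaptivity when $w\gg\sqrt h$. When $w\ll\sqrt h$, it gives way to the Shannon bound. For ternary tests, the Shannon bound is again the adaptive threshold, but no bounded number of stages reaches it.

We have not determined the threshold in the critical window $w=\Theta(\sqrt h)$, or for every fixed channel. In particular, the adaptive capacity under fixed dilution noise is not settled here. We have also made no attempt at efficient decoding.

## Appendix

### A. Proof of Lemma 2

Let $\phi(a)=d_{\rm TV}(F(a),F(-1))$. For $0<\tau<\sup\phi$, the function $\chi(\tau)=\inf\{a:\phi(a)>\tau\}$ is non-decreasing and takes values in $[0,1]$. Fix a continuity point $\tau$ of $\chi$, and set $a_0=\chi(\tau)$.

Given $\zeta$, choose $\kappa>0$ with $|\chi(\tau\pm\kappa)-a_0|<\zeta$. Then $\phi\le\tau-\kappa$ on $(-\infty,a_0-\zeta]$. By right-continuity, $\phi>\tau+\kappa$ on a closed interval of some length $\gamma\in(0,\zeta)$ inside $(a_0-\zeta,a_0+\zeta)$. Every $\gamma$-ladder has a level in this interval.

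Testing each pool $O_\zeta(\log J)$ times estimates all the values of $\phi$ with error below $\kappa$, with probability at least $1-J^{-3}$. Select the first pool whose estimate exceeds $\tau$, or any pool if there is none.

### B. Proof of (10)

Let $(e_i)$ be an orthonormal basis of $\mathcal U$, and put $\varphi_t=\sum_ie_i(t)e_i$. For uniform $t$ and any function $f$, we have $\mathbb E[f(t)\varphi_t]=\Pi f$. By translation invariance, $\|\varphi_t\|^2=\dim\mathcal U$ for every $t$.

Start from $f_0=0$. Using $m=\lceil\dim\mathcal U/\zeta^2\rceil$ fresh sample points at each iteration, set
$$f_{j+1}=f_j+\frac1m\sum_{i=1}^m(\hat y-f_j)(t_i)\,\varphi_{t_i}\in\mathcal U.$$
Given $f_j$, this has mean $\Pi\hat y$ and total variance at most
$$\zeta^2\|\hat y-f_j\|^2=\zeta^2\big(\|\hat y-\Pi\hat y\|^2+\|f_j-\Pi\hat y\|^2\big).$$
Since $\zeta^2\le1/2$ and $\|\hat y\|\le3M$, we obtain (10) after $O(\log(M/\zeta))$ iterations. All sample points can be drawn in advance, so one stage suffices.

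### C. Exact Recovery in Theorem 1(i)

Fix $\epsilon\in(0,1)$ and put $\rho=\epsilon^2/100$. Add $n'$ independent $\mathrm{Bernoulli}(h/k)$ tests to the first stage. Among the $k$-sets $S'$ with $|S'\triangle\hat S|\le\rho k$, output one maximizing the likelihood of these tests. With probability $1-o(1)$, the set $S$ is a candidate, and every other candidate has $\ell=|S\setminus S'|\le\rho k$.

Fix any $S'$ with $1\le\ell\le\rho k$. The counts of $S$ and $S'$ in one test are $V=V_0+B$ and $V'=V_0+B'$. Here $V_0,B,B'$ are independent binomials, and $B,B'$ have mean $\lambda=\ell h/k$. Let $d=|B-B'|$, and let $\mathcal G$ be the event that $B$ and $B'$ are both within $\epsilon\sqrt h$ of $\lambda$. Fourth moments give
$$\mathbb E[d^2\mathbf 1_{\mathcal G}]\ge\lambda-\frac{8(\lambda+3\lambda^2)}{\epsilon^2h}\ge\frac\lambda2.$$

Condition on $B,B'$ in $\mathcal G$. The distances $d_{\rm TV}(W(\cdot|v),W(\cdot|v+d))$ vanish outside the $w+d\le3\epsilon\sqrt h$ integers $v\in[h-d,h+w)$. By the triangle inequality along residue classes modulo $d$, they sum to at least $d\cdot d_{\rm TV}(F(-1),F(1))$. By the local limit theorem, $\min\{V,V'\}$ takes each of these values with probability $\Omega(h^{-1/2})$. The Cauchy–Schwarz inequality now gives
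$$\mathbb E\,d_{\rm TV}\big(W(\cdot|V),W(\cdot|V')\big)^2\ge\frac{c_F\,\ell}{\epsilon k},$$
where $c_F>0$ depends only on $F$.

A Bhattacharyya coefficient is at most $1-d_{\rm TV}^2/2$. Thus, with $n'=\lceil6\epsilon k\log p/c_F\rceil$, the set $S'$ is at least as likely as $S$ with probability at most $p^{-3\ell}$. There are at most $p^{2\ell}$ such sets for each $\ell$, so the error probability vanishes. Since $k=O(p^\theta)$, we have $n'=O(\epsilon\Lambda)$.

### D. Achievability in Theorem 1(ii)

We follow the information-density method of [20]. Fix $\epsilon>0$. Use $n=\lceil(1+3\epsilon)\Lambda/I^*\rceil$ Bernoulli tests with the maximizing $\nu$, and maximum-likelihood decoding. Let $X_j$ indicate that defective $j$ is in a test.

For $T\subseteq S$ of size $\ell\ge\epsilon k$, consider the single-test density
$$\imath=\log\frac{W(Y|V)}{\mathbb P[Y\mid X_{S\setminus T}]}.$$
By independence and symmetry, the chain-rule terms $I(X_j;Y|X_1,\dots,X_{j-1})$ are non-decreasing in $j$. The mean $I_\ell$ of $\imath$ is the sum of the last $\ell$ of them, so $I_\ell\ge\ell I^*/k$.

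We also have $\mathbb E[\imath^2e^{|\imath|/2}]=O_\epsilon(I_\ell)$. In the jump case, this follows from $\mathbb P[|\imath|>x]\le(1+|\mathcal Y|)e^{-x}$ and $I_\ell=\Omega(\epsilon)$. In the smooth case, it holds because $\imath$ is a bounded log-likelihood ratio.

By Chernoff's bound, the sum $\imath_T$ over all tests is at least $(1+\epsilon)\ell\log\frac pk$, except with probability $e^{-\Omega_\epsilon(\Lambda)}$. A union bound covers the at most $2^k$ sets $T$.

By Markov's inequality, a competitor $S'$ with $S\setminus S'=T$ is at least as likely as $S$ with conditional probability at most $e^{-\imath_T}$. There are at most $(ep/(\epsilon k))^\ell$ such competitors. Summing over competitors and over $T$ shows that fewer than $\epsilon k$ defectives are missed with probability $1-o(1)$.

## References

[1] J. Scarlett and V. Cevher, "Converse bounds for noisy group testing with arbitrary measurement matrices," arXiv:1602.00875.

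[2] M. B. Malyutov, "The separating property of random matrices," *Math. Notes*, vol. 23, 1978.

[3] L. Baldassini, O. Johnson, and M. Aldridge, "The capacity of adaptive group testing," arXiv:1301.7023.

[4] J. Scarlett, "Noisy adaptive group testing: Bounds and algorithms," arXiv:1803.05099.

[5] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," arXiv:1911.02287.

[6] M. Aldridge, "Adaptive group testing as channel coding with feedback," arXiv:1203.5927.

[7] A. Emad and O. Milenkovic, "Semi-quantitative group testing: A unifying framework for group testing with applications in genotyping," arXiv:1210.2484.

[8] X. Cheng, S. Jaggi, and Q. Zhou, "Generalized group testing," arXiv:2102.10256.

[9] R. van der Hofstad, N. Müller, and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353.

[10] T. Cover and C. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

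[11] S. H. Florin, M. H. Ho, and Z. Jiang, "On the binary adder channel with complete feedback, with an application to quantitative group testing," arXiv:2101.09898.

[12] G. Kramer, "Feedback gains for Gaussian massive multiple-access channels," arXiv:2105.03901.

[13] G. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," arXiv:0907.1061.

[14] H.-P. Wang and V. Guruswami, "Isolate and then identify: Rethinking adaptive group testing," arXiv:2405.16374.

[15] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, 1981.

[16] R. H. Bruck, "Finite nets II: Uniqueness and imbedding," *Pacific J. Math.*, vol. 13, 1963.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

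[19] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, 2005.

[20] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," arXiv:1501.07440.
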